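# Undecidability and Lower Bounds for Layout Density Filling with One Diagonal Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dummy fill is usually computed by a linear program over a fixed dissection of the layout. This only approximates the requirement that *every* window have the right density, and we ask whether the approximation can be removed. For rectilinear layouts and fractional fill it can. A single 45° edge changes the answer.

We prove that it is undecidable whether fill can give all windows a prescribed density. This holds for layouts with a bounded number of rectangles and one triangle, on a die that is a bounded number of windows wide. It applies both to fractional fill and to fill made of finitely many solid shapes, when no minimum size is imposed on the shapes.

With one triangle and any number of rectangles, approximating the least achievable density deviation to within $\epsilon$ (given in binary) is EXPTIME-complete. For some constant $c>0$, no deterministic algorithm does so in time $\epsilon^{-c}$ times a polynomial in the input length and the die-to-window ratio. The polynomial dependence of the fixed-dissection method on $1/\epsilon$ is therefore necessary. EXPTIME-hardness persists when fill vertices must lie on the manufacturing grid. None of these results uses an unproved complexity assumption.

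**Keywords:** Density control, metal fill, floating windows, linear programming, undecidability, lower bounds

## 1 Introduction

Chemical-mechanical polishing leaves a flat surface only if feature density is nearly constant across the die. Layouts are therefore padded with electrically inactive *fill*. Kahng, Robins, Singh and Zelikovsky [8] posed the choice of fill as an optimization over all positions of a $w\times w$ window. They solved it by linear programming for the windows of a *fixed $r$-dissection*, whose corners lie on a grid of pitch $w/r$, and bounded the error in the other windows by $O(1/r)$. They remarked that their methods extend from rectangles to trapezoids, and listed exact algorithms for their min-variation objective as future work.

Later work gave faster fill heuristics for fixed dissections [2] and faster exact *analysis* of a given layout [15]. A densest window among $k$ rectangles can be found in time $O(k^{3/2}\log k)$ [1], and analysis remains polynomial for arbitrary polygons [12]. Exact fill *synthesis* might be expected to behave similarly, since with fractional fill it is a convex problem on a bounded domain. We show that this depends on whether the layout has a diagonal edge.

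- For rectilinear layouts and fractional fill, one finite linear program is exact (Theorem 1, an easy observation).
- With one 45° edge and no minimum fill size, the existence of a perfectly uniform filling is undecidable (Theorem 9). No computable choice of $r$ makes the fixed-dissection test exact, and the number of fill shapes needed has no computable bound (Corollary 10).
- With one 45° edge, accuracy $\epsilon$ requires deterministic time $(1/\epsilon)^{\Omega(1)}$ in the worst case (Theorem 11 and Corollary 12). The linear program of [8] matches this up to the value of the exponent (Theorem 2).

We know of no published lower bound for fractional filling. The closest results concern other problems. Abrahamsen et al. [1] use diagonal edges to reduce 3SUM and its relatives to polygon overlap and containment, which lie in P. De Loera and Onn [4] express every finite linear program as a three-way transportation problem. Taşkesen et al. [14] prove #P-hardness for succinctly described optimal transport.

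Our construction borrows several tools. The four-corner identity for window sums is familiar from discrete tomography [5]. The inequality between the two projections of a planar density goes back to Lorentz [10] and Gale [6]. We use Minsky's prime-power encoding of counters [11], in the tradition of computing with piecewise-affine maps [9], and the quantitative bound uses a theorem of Goldwasser, Kalai and Rothblum [7]. The new step is that one diagonal edge lets window constraints compare a function at $t$ with another at $t/p$. Such comparisons suffice to simulate a machine.

### Notation and Problem Formulation

- An *instance* consists of an $n\times n$ region, $k$ interior-disjoint *features*, a window size $w<n$, a buffer distance $B$, and a density bound $U$. Features are trapezoids, including rectangles and triangles. All numbers are rational and written in binary. Rectangles and windows are axis-parallel, and distances are in the $L_\infty$ metric.
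- A *45° triangle* is a right isosceles triangle with axis-parallel legs. A *one-triangle instance* has $B>0$, and its features are rectangles and one 45° triangle.
- A *filling* is a measurable function $\rho:[0,n]^2\to[0,1]$ that is 1 on the features and 0 at all other points closer than $B$ to a feature. Fractional values represent fill patterns, as in the linear program of [8].
- A filling is *solid* if it is the indicator of a finite union of rectangles and 45° triangles. We impose no width or spacing rules among fill shapes.
- The *density* of a window is the average of $\rho$ over it. The *deviation* of $\rho$ is the largest value of $|\text{density}-U|$ over all $w\times w$ windows in the region. A filling is *perfect* if its deviation is 0.

> **The Uniform Filling Problem.** Given an instance, decide whether it has a perfect filling. More generally, determine $\mathrm{dev}$, the infimum of the deviations of its fillings.

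The min-variation formulation of [8] maximizes the minimum window density subject to the upper bound $U$, assuming that no window exceeds $U$ initially. Its optimum is $U$ if a perfect filling exists, and is always at most $U-\mathrm{dev}$. Instances that violate the assumption have no perfect filling and can be recognized in polynomial time [12]. Our undecidability and running-time lower bounds therefore apply to that formulation too.

### Organization

Section 2 gives the upper bounds. Section 3 builds layouts that enforce constraints on projections. Section 4 uses these to enforce inequalities between dilated functions, and Section 5 uses such inequalities to simulate machines. Section 6 derives the lower bounds, and Section 7 concludes.

## 2 What Linear Programming Achieves

**Theorem 1** *If all features are rectangles, then $\mathrm{dev}$ is the value of a linear program with $O((kn/w)^2)$ variables and constraints.*

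**Proof:** Take the abscissae $0$ and $n$, and those of the vertical sides of all features and of the features expanded by $B$. Draw a vertical line at every abscissa in $[0,n]$ congruent to one of these modulo $w$. Draw horizontal lines in the same way. Each resulting tile lies in a feature, lies in a buffer zone, or is free.

A window with a corner at a grid vertex is a union of tiles, so averaging a filling over each tile preserves its density. After averaging, density is a bilinear function of window position between adjacent grid lines, so its extremes occur at grid vertices. One variable per tile and two constraints per aligned window therefore suffice. □

The next statement is the fixed-dissection method of [8] in our notation.

**Theorem 2** *For any instance, $\mathrm{dev}$ can be computed to within $\epsilon$ in time polynomial in the input length, $n/w$ and $1/\epsilon$.*

**Proof:** Compute the feature area and the fillable area of each tile of the fixed $r$-dissection. Minimizing the deviation over the windows of this dissection is a linear program. Let $d_r$ be its value. Every window is within $w/r$ of a dissection window in each coordinate, so $d_r\le\mathrm{dev}\le d_r+2/r$. □

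## 3 From Projection Constraints to Layouts

### 3.1 Block Systems

A *block system* has finitely many *column bands* and *row bands*, each a copy of $[0,1]$. Some products of a column band and a row band are designated as *blocks*. The unknowns are measurable functions $\alpha_b:[0,1]^2\to[0,1]$, one per block. The *column load* and *row load* of $b$ are

$$u_b(x)=\int_0^1\alpha_b(x,y)\,dy,\qquad v_b(y)=\int_0^1\bigl(1-\alpha_b(x,y)\bigr)\,dx .$$

Thus $\int u_b+\int v_b=1$. We allow three kinds of constraints, with integer coefficients $c_b$. Pointwise constraints are understood almost everywhere.

- *Weighted:* $\sum_b c_bu_b(x)\le g(x)$ over blocks of one column band, where $g$ is a rational step function. The same form is allowed for row loads in one row band.
- *Ramp:* $u_b(x)\le 1-x$ or $v_b(y)\le 1-y$, with at most one such constraint per band.
- *Scalar:* $\sum_b c_b\int_0^{s_b}u_b\le g$ over blocks in distinct column bands, with $s_b$ and $g$ rational.

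We assume that each constraint is satisfiable by itself, as will be evident for all our systems. A weighted constraint with all $c_b=1$ and $g\ge0$ is a *packing* constraint. A system is *simple* if it has only packing and ramp constraints. The *size* $\sigma$ is the number of bands, blocks, constraints and steps, plus the sum of all $|c_b|$.

An *$\eta$-solution* violates each scalar constraint by at most $\eta$. It violates each other constraint by at most $\eta$ after integration over any subinterval of the band.

An *$M$-step solution* is an exact solution in which every $\alpha_b$ is constant on the squares of an $M\times M$ grid, with values that are multiples of $1/M$. Here $M$ must also be a common denominator of the data.

**Lemma 3** *A block system of size $\sigma$ can be extended, in time polynomial in $\sigma$ and the length of its data, to a simple system of size $\sigma^{O(1)}$ with the following properties.*

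*(a) An $M$-step solution of the old system extends to an $M^2$-step solution of the new one.*

*(b) An $\eta$-solution of the new system restricts to a $\sigma^{O(1)}\eta$-solution of the old one.*

**Proof:** We first replace each scalar constraint. Create a new row band, and for each term put a block $b'$ in this row band and in the column band of $b$. With $\chi_b$ the indicator of $[0,s_b]$, impose

$$\pm(u_{b'}-u_b)\le 1-\chi_b,\qquad u_{b'}\le\chi_b,\qquad \sum_b c_b\bigl(1-v_{b'}(y)\bigr)\le g .$$

A solution extends by $\alpha_{b'}(x,y)=\chi_b(x)u_b(x)$, whose values are multiples of $1/M^2$. Conversely, in an $\eta$-solution the number $\int(1-v_{b'})=\int u_{b'}$ is within $2\eta$ of $\int_0^{s_b}u_b$. Integrating the last constraint therefore recovers the scalar one.

Next we remove coefficients. Given a block $b=X\times Y$, create new bands $X',Y'$ and blocks $X\times Y'$, $X'\times Y$ and $X'\times Y'$. In each of the four bands, require the loads of the two blocks of this gadget to sum to at most 1. A solution extends by giving the new blocks the functions $1-\alpha_b$, $1-\alpha_b$ and $\alpha_b$.

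The four slacks of the gadget always have total integral 0. Hence in an $\eta$-solution, the integral of any one slack over any interval lies in $[-\eta,5\eta]$. Up to this error, $X\times Y'$ has column load $1-u_b$ and $X'\times Y$ has row load $1-v_b$. Applying the gadget twice gives a fresh copy of either load.

Now replace each term $c_bu_b$ by $c_b$ fresh copies of $u_b$ if $c_b>0$. If $c_b<0$, use $|c_b|$ fresh copies of $1-u_b$ and add $|c_b|$ to the right side. Treat rows likewise. The new right sides are nonnegative because each constraint was satisfiable. □

### 3.2 The Layout

**Theorem 4** *From a simple system of size $\sigma$ one can construct, in polynomial time, a one-triangle instance with $B=1$ and $k,w,n\le\sigma^{O(1)}$ such that:*

*(a) an $M$-step solution yields a solid perfect filling with vertices in $M^{-2}\mathbb Z^2$; and*

*(b) a filling of deviation $\epsilon$ yields a $\sigma^{O(1)}\epsilon$-solution.*

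**Proof:** Truncate each packing bound at the number of blocks in its constraint. Add trivial constraints $u_b\le1$ and $v_b\le1$, repeating some if needed, so that every block occurs in a column and a row packing constraint and there are equally many of the two types. Number each type $2,\dots,m-1$.

Place the column bands at $[1,2],[3,4],\dots$ on the $x$-axis, and the row bands likewise on the $y$-axis. Choose an integer $h$ with all bands inside $[1,h-1]$. Let column constraint $I$ have block set $S_I$ and bound $g_I(x)$, and let row constraint $J$ have block set $T_J$ and bound $g'_J(y)$.

Index 1 serves all the ramps. Let $S_1$ and $T_1$ be the sets of blocks with a column ramp and a row ramp, respectively. Put

$$g_1(x)=\min\{\lceil x\rceil,h\}\ \text{ on }[0,2h],\qquad g'_1(y)=\lceil y\rceil\ \text{ on }[0,h].$$

Extend all bounds by zero, and let $S_0=T_0=\emptyset$.

The *pieces* of the construction are the blocks, the triangle

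$$\Delta=\{(x,y)\in[0,2h]^2: x+y\ge2h\},$$

and, for $I,J\ge1$, the *reservoirs*

$$C_I=\{0<y-y_I<g_I(x)\},\qquad R_J=\{0<x-x_J<g'_J(y)\}.$$

Choose integer offsets $x_J,y_I\ge2h+1$ so that distinct pieces are at distance at least 1. Choose an integer $w$ with all pieces inside $[0,w-1]^2$.

Let $n=mw$, and divide the region into $w\times w$ *cells* $(I,J)$ with $0\le I,J<m$. In its own coordinates, cell $(I,J)$ has the following features:

- the blocks in $S_I\cap T_J$;
- all reservoirs other than $C_I$ and $R_J$, cut into rectangles; and
- the triangle $\Delta$, if $I=J=1$.

Let $Uw^2$ be the total area of the reservoirs, which is the feature area of cell $(0,0)$. We write $\rho_{IJ}$ for the restriction of a filling to cell $(I,J)$.

**(a)** We first make the solution 0/1-valued. Cut each grid square of value $j/M$ into $M\times M$ subsquares, and give subsquare $(s,t)$ the value 1 exactly when $(s+t)\bmod M<j$. No load changes.

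We define functions $a_I$ on $[0,w]^2$, with $a_0=0$. For $I\ge1$, let $a_I=\alpha_b$ on each $b\in S_I$. Also let $a_1=1$ on $\Delta\cap\{y\ge h\}$. Let $\lambda_I(x)$ be the integral of these values along the vertical line at $x$.

Then $\lambda_I\le g_I$. For $I\ge2$ this is the packing constraint. For $I=1$ and $x\le h$, the triangle contributes $x$ and a ramp block at most $\lceil x\rceil-x$. For $h<x\le2h$, the triangle contributes $h$. We may therefore set $a_I=-1$ on $\{0<y-y_I<\lambda_I(x)\}\subseteq C_I$, and $a_I=0$ everywhere else. Now $a_I$ has integral zero on vertical lines.

Define $a'_J$ symmetrically, using $1-\alpha_b$ on each $b\in T_J$ and $a'_1=1$ on $\Delta\cap\{y<h\}$. It has integral zero on horizontal lines. Let $\rho_{00}$ be the indicator of the reservoirs, and put

$$\rho_{IJ}=\rho_{00}+a_I+a'_J .$$

This function is 0/1-valued and equals 1 on the features. Its fill lies in pieces that are not features of their cell, so it respects the buffer. It is solid, with the stated vertices.

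Over the whole layout, the second term is $w$-periodic in $y$ with mean zero, and the third is $w$-periodic in $x$ with mean zero. The first is periodic in both directions. Hence every window has density $U$.

**(b)** Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive $\sigma^{O(1)}\epsilon$. Cell $(0,0)$ contains fill of area at most $\epsilon w^2$, and we delete it. Then $\rho_{00}$ is the indicator of the reservoirs. If $f(x,y)$ is the integral of $\rho$ over the window with lower-left corner $(x,y)$, any two values of $f$ differ by at most $3\epsilon w^2$.

Put $a_I=\rho_{I0}-\rho_{00}$ and $a'_J=\rho_{0J}-\rho_{00}$. Then $a_I\ge-1$ on $C_I$ and $a_I\ge0$ elsewhere. For $X=[x_1,x_2]\subseteq[0,w]$,

$$f(Iw+x_2,0)-f(Iw+x_1,0)=\iint_{X\times[0,w]}(\rho_{I+1,0}-\rho_{I0}).$$

Summing over consecutive cells gives $\iint_{X\times[0,w]}a_I\approx0$. Rows behave in the same way, so for all intervals $X,Y\subseteq[0,w]$,

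$$\iint_{(X\times[0,w])\setminus C_I}a_I\lesssim\int_Xg_I,\qquad \iint_{([0,w]\times Y)\setminus R_J}a'_J\lesssim\int_Yg'_J. \tag{1}$$

Both integrands on the left are nonnegative.

For a rectangle $Q\subseteq[0,2h]^2$, the alternating sum of $f$ over the corners of $Q+(Iw,Jw)$ is the integral over $Q$ of $\rho_{I+1,J+1}-\rho_{I+1,J}-\rho_{I,J+1}+\rho_{IJ}$. Summing these identities and using $\rho_{00}=0$ on $Q$, we get

$$\iint_Q\rho_{IJ}\approx\iint_Q(a_I+a'_J). \tag{2}$$

For each block $b$, choose $I$ with $b\in S_I$ and let $\alpha_b$ be the restriction of $a_I$ to $b$. Let $Q\subseteq b$ be a rectangle. By (2), $\iint_Qa'_J\approx\iint_Q(1-\alpha_b)$ whenever $b\in T_J$. Such a $J$ exists, so (2) also gives $\iint_Qa_{I'}\approx\iint_Q\alpha_b$ whenever $b\in S_{I'}$. The packing constraints now follow from (1).

It remains to check the ramps. Since $g'_1=0$ above $h$, (1) shows that $a'_1$ has integral $\approx0$ over $[0,2h]\times[h,2h]$. By (2),

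$$\iint_Qa_1\gtrsim\mathrm{area}(\Delta\cap Q)\qquad\text{for all rectangles }Q\subseteq[0,2h]\times[h,2h].$$

Take $Q=X\times[h,2h]$, with $X$ inside the column band of a block $b\in S_1$. Then (1) gives $\int_X(u_b+x)\lesssim\int_X\lceil x\rceil$, which is the column ramp constraint.

Next take $Q=[h,2h]^2\subseteq\Delta$. This uses up the bound $\int_h^{2h}g_1=h^2$ in (1), so $a_1$ has integral $\approx0$ over $[h,2h]\times[0,h]$. By (2), $\iint_{[h,2h]\times Y}a'_1\gtrsim\int_Yy\,dy$ for every interval $Y\subseteq[0,h]$. The row ramp constraints follow from (1) as before. □

## 4 Dilation Inequalities

Fix an integer $K\ge4$. A *dilation system* has unknown functions $F_i$ on $[0,1]$ and an unknown number $\delta\ge0$. Its constraints are of two kinds.

- A *dilation inequality* has the form $\sum_{j=1}^{\nu}c_jF_{i_j}(t/p_j)\le0$ for all $t\in[0,1]$. Here $\nu\le4$, the indices $i_j$ are distinct, and $c_j,p_j$ are integers with $|c_j|\le K$ and $1\le p_j\le K$.
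- A *side condition* has the form $cF_i(s)+c'\delta\le g$, with $s,g$ rational and $c,c'$ integers of absolute value at most $30K$. It must be satisfiable with $|F_i(s)|\le s/2$ and $0\le\delta\le1$.

The *slack* of a dilation inequality is $\mathrm{sl}(t)=-\sum_jc_jF_{i_j}(t/p_j)$. A family $(F_i)$ of differentiable functions is *regular* if $F_i(0)=F_i'(0)=0$, each $F_i'$ is 2-Lipschitz, and every dilation inequality satisfies

$$F_{i_j}'(t/p_j)^2\le16\,\mathrm{sl}(t)\qquad\text{for all }j\text{ and }t. \tag{3}$$

To enforce dilations we use the following inequality, which holds in every block because $\alpha_b+(1-\alpha_b)=1$ on $[0,s]\times[0,t]$:

$$\int_0^su_b+\int_0^tv_b\ge st. \tag{4}$$

We also need a standard converse (compare [6] [10]). A bar denotes averaging over the intervals of the grid of pitch $1/M$.

**Lemma 5** *Let $\Phi,\Psi$ be convex $C^1$ functions on $[0,1]$ with $\Phi(0)=\Psi(0)=0$ and $\Phi(s)+\Psi(t)\ge st$ for all $s,t$. Then some $\alpha:[0,1]^2\to[0,1]$, constant on the squares of the $M\times M$ grid, has loads $u\le\overline{\Phi'}$ and $v\le\overline{\Psi'}$.*

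**Proof:** The area of each square must be split between its column and its row. Their capacities are the increments of $\Phi$ and $\Psi$, which are nonnegative and nondecreasing. A set of squares meeting $i$ columns and $j$ rows has area at most $ij/M^2\le\Phi(i/M)+\Psi(j/M)$. This is at most the total capacity of those columns and rows. The supply-demand theorem [6] gives the required split. □

**Theorem 6** *Let $\zeta=1/(64K^2)$. From a dilation system one can construct a block system, of size polynomial in $K$ and the numbers of unknowns and constraints, with the following properties.*

*(a) An $\eta$-solution yields functions $F_i$ and a number $\delta\ge0$ that violate each side condition by at most $\eta$, and each dilation inequality by at most $5K\delta+12K\eta$.*

*(b) Let $(F_i)$ be regular, and let $M$ be a common denominator of the data. Suppose the side conditions hold with $\delta=1/(2M)$ whenever $F_i(s)$ is replaced by a number in $[\zeta F_i(s)-1/M,\ \zeta F_i(s)]$. Then there is an $8KM$-step solution.*

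**Proof:** Create a column band $X_i$ for each unknown function and a row band $Y$ for each dilation inequality. Term $j$ of that inequality gets a *link* block $X_{i_j}\times Y$, with loads $u_j$ and $v_j$. Add the following blocks, using a fresh band wherever none is specified:

- in each $X_i$, a *function* block, whose column load we write as $\frac12+f_i$;
- in each $X_i$, a block with a ramp constraint, whose column load we write as $1-z_i$;
- in each $Y$, a block with a ramp constraint, whose row load we write as $1-z_Y$; and
- one further block, whose total column load is $\delta$.

The ramp constraints say that each function $z$ satisfies $z(x)\ge x$. For each dilation inequality impose the weighted constraints

$$u_j\le p_jz_{i_j}-c_jf_{i_j}\quad(1\le j\le\nu),\qquad \sum_jv_j\le\Bigl(\sum_j\frac1{p_j}\Bigr)z_Y, \tag{5}$$

clearing denominators in the last one. As scalar constraints, impose $\int_0^1z\le\frac12+\delta$ for every $z$, and the side conditions with $\int_0^sf_i$ in place of $F_i(s)$. (Note that $\int z_Y$ is the total column load of its block.)

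**(a)** Put $F_i(s)=\int_0^sf_i$. Subtracting the ramp bound on $[s,1]$ from the scalar bound gives

$$\int_0^sz\le s^2/2+\delta+2\eta .$$

Apply (4) to link $j$ with $s=t/p_j$, sum over $j$, and use (5). This gives

$$\sum_j\frac{t^2}{p_j}\ \le\ \sum_j\Bigl[\frac{t^2}{2p_j}-c_jF_{i_j}(t/p_j)\Bigr]+\sum_j\frac{t^2}{2p_j}+(\delta+2\eta)\sum_j\Bigl(p_j+\frac1{p_j}\Bigr)+5\eta .$$

The quadratic terms cancel. Since $\sum_j(p_j+1/p_j)\le4K+4\le5K$, the claim follows.

**(b)** For link $j$, write $F=F_{i_j}$ and define

$$\Phi_j(s)=\frac{p_js^2}{2}-\zeta c_jF(s),\qquad \Psi_j(t)=\frac{t^2}{2p_j}+\zeta c_jF(t/p_j)+\frac{\zeta}{\nu}\,\mathrm{sl}(t).$$

Both vanish at 0. Both are convex, since almost everywhere $\Phi_j''\ge1-2K\zeta>0$ and $\Psi_j''\ge1/K-4K\zeta>0$.

Let $d=s-t/p_j$ and $\mu=|F'(t/p_j)|$. Then $|F(s)-F(t/p_j)|\le\mu|d|+d^2$, and so

$$\Phi_j(s)+\Psi_j(t)-st\ \ge\ \frac{d^2}{4}-K\zeta\mu|d|+\frac\zeta4\,\mathrm{sl}(t)\ \ge\ \frac\zeta4\,\mathrm{sl}(t)-K^2\zeta^2\mu^2\ \ge\ 0,$$

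where the last step uses (3). Fill the link by Lemma 5.

In the remaining blocks take $\alpha$ constant in one direction, chosen so that

$$f_i=\zeta\overline{F_i'},\qquad z(x)=\lceil Mx\rceil/M=\bar x+\frac1{2M},\qquad \delta=\frac1{2M}.$$

The ramp constraints and the bounds on $\int z$ hold. The column constraints in (5) hold with margin at least $1/(2M)$. Because $\sum_j\Psi_j(t)=\sum_jt^2/(2p_j)$, the row constraint holds with margin at least $1/(2KM)$.

Finally, round the values in link and function blocks down to multiples of $1/(8KM)$. The margins absorb the changes in (5). At multiples $s$ of $1/M$, the integral $\int_0^sf_i$ lies in $[\zeta F_i(s)-1/M,\zeta F_i(s)]$, so the side conditions hold. □

## 5 Simulating Register Machines

For a set $G$ of primes, let $\langle G\rangle$ be the set of positive integers with all prime factors in $G$. A *register machine* has a finite nonempty set $\Pi$ of primes, with largest element $P$, and a finite set of states. Its *configurations* are pairs $(q,N)$ with $q$ a state and $N\in\langle\Pi\rangle$. Two states $q_+$ and $q_-$ are halting. Every other state $q$ has one of four instructions.

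- *Multiply by $p\in\Pi$:* go to $(q',pN)$.
- *Divide by $p\in\Pi$:* go to $(q',N/p)$ if $p$ divides $N$, and to $(q'',N)$ otherwise.
- *Choose:* an adversary selects $(q',N)$ or $(q'',N)$.
- *Toss:* a fair coin selects $(q',N)$ or $(q'',N)$.

By inserting intermediate states, we may assume that $q,q',q''$ are distinct. The machine *halts properly* from a configuration if every run from it ends in $(q_+,1)$ or $(q_-,1)$.

Fix an integer $\Lambda\ge1$. Let $V$ be a map from configurations to $[-1,1]$ with $V(q_\pm,N)=\pm1$ and the following property. At a nonhalting configuration, $\Lambda V$ equals the value of $V$ at the successor, taking the minimum for *choose* and the average for *toss*. These equations define a monotone self-map of a complete lattice, so $V$ exists by the Knaster–Tarski theorem.

We represent the register value $N$ by the point $t=1/N$. A dilation inequality must hold for all $t$, whereas an instruction concerns only certain points. We therefore relax each instruction by a function $E_G$ that is forced to be small at the points $1/N$ with $N\in\langle G\rangle$, but may be positive elsewhere. The same device implements the divisibility test.

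Put $K=2\Lambda P^4$, $\kappa=1/(576K)$ and $\theta=\zeta\kappa$. The unknowns are a function $F_q$ for each state, and functions $E_G,D_G$ for $G=\Pi$ and for each $G=\Pi\setminus\{p\}$. We impose

$$D_G(t)\le2E_G(t),\qquad 3E_G(t/p)\le D_G(t)\quad(p\in G), \tag{6}$$

together with the following inequalities for the instructions:

$$
\begin{aligned}
\text{multiply:}\quad&\Lambda F_q(t)-p^4F_{q'}(t/p)\le E_\Pi(t);\\
\text{divide:}\quad&\Lambda p^4F_q(t/p)-F_{q'}(t)\le E_\Pi(t),\qquad \Lambda F_q(t)-F_{q''}(t)\le E_{\Pi\setminus\{p\}}(t);\\
\text{choose:}\quad&\Lambda F_q(t)-F_{q'}(t)\le E_\Pi(t),\qquad \Lambda F_q(t)-F_{q''}(t)\le E_\Pi(t);\\
\text{toss:}\quad&2\Lambda F_q(t)-F_{q'}(t)-F_{q''}(t)\le E_\Pi(t).
\end{aligned}\tag{7}
$$

The *basic side conditions* are $E_G(1)\le0$, $F_{q_+}(1)\le\theta$ and $F_{q_-}(1)\le-\theta$.

**Lemma 7** *Inequalities (6) and (7) have a regular family with $E_G(1)=0$ and $F_q(1/N)=\kappa N^{-4}V(q,N)$ for every configuration $(q,N)$.*

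**Proof:** Let $Z_G=\{0\}\cup\{1/N:N\in\langle G\rangle\}$, and let $d_G(t)$ be the distance from $t$ to $Z_G$. Define $\omega_G=0$ on $Z_G$. On each gap $(a,b)$ of $Z_G$, define

$$\omega_G(t)=\Bigl(\frac1{t-a}+\frac1{b-t}\Bigr)^{-1}=\frac{(t-a)(b-t)}{b-a}.$$

Take $E_G=D_G=\omega_G^2$. On a gap we have $d_G/2\le\omega_G\le d_G$, $|\omega_G'|\le1$ and $-\frac12\le\omega_G\omega_G''\le0$. Hence $E_G'$ vanishes on $Z_G$ and is 2-Lipschitz, and

$$(E_G')^2\le4E_G,\qquad d_G^2\le4E_G .$$

For $p\in G$ we have $Z_G/p\subseteq Z_G$. The first formula for $\omega_G$ then gives $\omega_G(t/p)\le\omega_G(t)/p$, so $E_G(t/p)\le E_G(t)/4$. Both inequalities in (6) thus have slack at least $E_G(t)/4$, and (3) holds for them.

Give $F_q$ the stated value at $1/N$ for $N\in\langle\Pi\rangle$. Give it the value 0 at all other unit fractions and at 0. On $[1/(N+1),1/N]$, interpolate by the cubic with derivative zero at both ends. This interval has length at least $1/(2N^2)$, and the end values differ by at most $2\kappa N^{-4}$. So

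$$|F_q''|\le6\cdot2\kappa N^{-4}\cdot4N^4=48\kappa .$$

Thus $F_q'$ is $48\kappa$-Lipschitz, and it vanishes at 0 and at every unit fraction.

Consider an inequality $L(t)\le E_G(t)$ from (7). On $Z_G$ we have $L'=0$, and $L\le0$ by the equations for $V$. The Lipschitz constant of $L'$ is at most $3K\cdot48\kappa=1/4$. Therefore $L\le d_G^2/8\le E_G/2$, and the slack is at least $E_G/2$.

Each derivative of a state function that appears in (3) has absolute value at most $48\kappa\, d_G(t)\le d_G(t)$. So every squared derivative in (3) is at most $4E_G(t)$, and (3) holds. □

After multiplication by $\zeta$, this family satisfies the basic side conditions. It still does so when its values are decreased, as Theorem 6(b) requires.

**Lemma 8** *Suppose that some functions violate (6), (7) and the basic side conditions by at most $\gamma\ge0$, and that the machine halts properly from $(q_0,N_0)$. Then some run, with register values $N_0,\dots,N_T$, satisfies*

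$$F_{q_0}(1/N_0)\le\theta N_0^{-4}V(q_0,N_0)+3\gamma\sum_{i=0}^T\Lambda^{-i}(N_i/N_0)^4 .$$

**Proof:** We have $E_G(1)\le\gamma$, and (6) gives $3E_G(t/p)\le2E_G(t)+2\gamma$ for $p\in G$. By induction, $E_G(1/N)\le2\gamma$ for all $N\in\langle G\rangle$.

Define $e(q,N)=N^4F_q(1/N)-\theta V(q,N)$. We claim that every nonhalting configuration has a successor with

$$e(q,N)\le\Lambda^{-1}e(\text{successor})+3\gamma N^4 .$$

For a successful division, evaluate the first *divide* inequality at $t=p/N$ and multiply by $(N/p)^4$. In every other case, evaluate the relevant inequality at $t=1/N$ and multiply by $N^4$. For a failed division this uses $N\in\langle\Pi\setminus\{p\}\rangle$. Now subtract the corresponding multiple of the equation for $V$. For *choose*, take the successor with smaller $V$. For *toss*, take the one with larger $e$. This proves the claim.

Following these successors leads to $(q_\pm,1)$, where $e\le\gamma$. Combine the inequalities along this run and divide by $N_0^4$. □

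## 6 Lower Bounds for Filling

In both reductions we add side conditions to the system of Section 5. We then obtain a layout by applying Theorem 6, Lemma 3 and Theorem 4, in that order.

### 6.1 Exact Filling

**Theorem 9** *There are constants $k_0,m_0$ and a computable map from Turing machines to one-triangle instances with $k\le k_0$ and $n\le m_0w$ such that:*

*(a) if the machine accepts the empty input, the instance has a solid perfect filling; and*

*(b) if the machine halts and rejects the empty input, then $\mathrm{dev}>0$.*

*Hence the existence of a perfect filling is undecidable for these instances, and so is the existence of a solid one.*

**Proof:** Counter machines are universal [11], and counters can be stored as exponents of primes. So there is a fixed register machine, using only *multiply* and *divide*, with the following behavior from $N_0=2^\xi$. It reaches $(q_+,1)$ if the $\xi$-th Turing machine accepts, and $(q_-,1)$ if it rejects. Take $\Lambda=2P^4$, and add the side condition

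$$30K\delta\le F_{q_0}(1/N_0).$$

Only the number $1/N_0$ depends on $\xi$. The size of the block system is therefore bounded, and so are $k$ and $n/w$.

If the Turing machine accepts, then $V(q_0,N_0)>0$. For a large enough common denominator $M$, the family of Lemma 7 meets the hypothesis of Theorem 6(b). This gives a step solution, and hence a solid perfect filling.

If it rejects, then $V(q_0,N_0)<0$. Given an $\eta$-solution, apply Lemma 8 with $\gamma=5K\delta+12K\eta$. Since $N_i\le P^iN_0$, the sum in that lemma is at most 2. Thus

$$30K\delta-\eta\ \le\ F_{q_0}(1/N_0)\ \le\ \theta N_0^{-4}V(q_0,N_0)+30K\delta+72K\eta .$$

The terms in $\delta$ cancel, so $\eta$ is bounded away from zero. By Lemma 3(b) and Theorem 4(b), so is the deviation of every filling.

The last assertion follows because no algorithm separates accepting from rejecting Turing machines. □

**Corollary 10** *For one-triangle instances with $k\le k_0$ and $n\le m_0w$, no computable function of the instance gives any of the following:*

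1. *a value of $r$ such that deviation zero on the fixed $r$-dissection implies that a perfect filling exists;*
2. *a positive rational number that is at most $\mathrm{dev}$ whenever $\mathrm{dev}>0$;*
3. *an upper bound on the least number of shapes in a solid perfect filling, whenever one exists.*

**Proof:** Each would separate cases (a) and (b) of Theorem 9. For the first, solve the linear program. For the second, apply Theorem 2 with $\epsilon$ equal to a third of the bound. For the third, the existence of a perfect filling with a given number of shapes is a first-order sentence over the reals, which is decidable [13]. □

### 6.2 Approximate Filling and the Manufacturing Grid

We use the following result of Goldwasser, Kalai and Rothblum [7].

> Every language in P has a public-coin interactive proof, with error at most $1/3$, whose verifier runs in logarithmic space and polynomial time.

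As usual for space-bounded public-coin verifiers [3], each coin is revealed when tossed, and past coins and messages are available to the verifier only if it stores them.

**Theorem 11** *For every language $A$ in $\mathrm{DTIME}(2^{O(\ell)})$ there are a constant $\beta$ and a polynomial-time map with the following properties. It takes a string $\xi$ of length $\ell\ge2$ to a one-triangle instance with integer coordinates, $k,n/w\le\ell^\beta$ and $n\le2^{\beta\ell}$. Moreover:*

*(a) if $\xi\in A$, the instance has a solid perfect filling with integer vertices; and*

*(b) if $\xi\notin A$, then $\mathrm{dev}\ge2^{-\beta\ell}$.*

**Proof:** Pad the complement of $A$ to length $2^{\Theta(\ell)}$ and apply the quoted result. The position of the input head takes $O(\ell)$ bits. We thus obtain a one-tape verifier for the complement of $A$ that uses $O(\ell)$ cells and always halts within $2^{O(\ell)}$ steps.

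Cut its tape into $O(\ell/\log\ell)$ segments of $\lceil\log_2\ell\rceil$ cells. Assign a distinct prime to each pair of a segment and a possible content. There are $\ell^{O(1)}$ such pairs, so we can take $P\le\ell^{O(1)}$. Encode a tape by the product of one prime per segment. This product is at most $2^{O(\ell)}$.

A register machine with $\ell^{O(1)}$ states now simulates the verifier, keeping the verifier's state and head position in its own state. It starts from $N_0=1$ and multiplies in the initial tape. In each step it identifies and removes the prime of the current segment by trial divisions, and then multiplies in the new prime. Prover bits become *choose* instructions, and coins become *toss* instructions. At the end it divides out all primes. It enters $q_-$ if the verifier accepts and $q_+$ otherwise.

Take $\Lambda=1$, so that $K\le\ell^{O(1)}$. Since the coins are public, $V(q_0,1)$ equals 1 minus twice the maximum acceptance probability. It is at least $1/3$ if $\xi\in A$, and at most $-1/3$ otherwise.

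Choose an integer $H=2^{O(\ell)}$ with $\sum_iN_i^4\le H$ on every run, and let $M$ be the integer $90KH/\theta$. Add the side conditions

$$F_{q_0}(1)\ge0,\qquad \delta\le1/M .$$

The resulting block system has size $\ell^{O(1)}$. Scale the layout by $(8KM)^4=2^{O(\ell)}$, which changes no density.

If $\xi\in A$, the family of Lemma 7 has $\zeta F_{q_0}(1)\ge\theta/3\ge1/M$. Theorem 6(b) gives an $8KM$-step solution. Lemma 3 and Theorem 4 turn it into a solid perfect filling, whose vertices are integers after scaling.

If $\xi\notin A$, consider any $\eta$-solution. Since $\delta\le1/M+\eta$, Lemma 8 applies with $\gamma=5K/M+17K\eta$. It gives

$$-\eta\ \le\ F_{q_0}(1)\ \le\ -\frac\theta3+3H\gamma\ =\ -\frac\theta6+51KH\eta .$$

So $\eta\ge\theta/(312KH)=2^{-O(\ell)}$. Lemma 3(b) and Theorem 4(b) lose only a factor of $\ell^{O(1)}$, and hence $\mathrm{dev}\ge2^{-O(\ell)}$. □

**Corollary 12** *Consider one-triangle instances, and let $S$ be the input length plus $n/w$. There is a constant $c>0$ for which the following hold.*

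1. *No deterministic algorithm computes $\mathrm{dev}$ to within $\epsilon$ in time $S^{O(1)}\epsilon^{-c}$.*
2. *Distinguishing $\mathrm{dev}=0$ from $\mathrm{dev}\ge\epsilon$, with $\epsilon$ given in binary, is EXPTIME-complete.*
3. *For integer coordinates, deciding whether there is a solid perfect filling with integer vertices is EXPTIME-hard, and cannot be done deterministically in time $S^{O(1)}n^c$.*

**Proof:** By the time hierarchy theorem, some language $A$ in $\mathrm{DTIME}(2^{O(\ell)})$ cannot be decided in time $O(2^\ell)$. Apply Theorem 11 to it, and take $c=1/(2\beta)$ and $\epsilon=2^{-\beta\ell}/3$. Either of the excluded algorithms would decide $A$ in time $\ell^{O(1)}2^{\ell/2}$, a contradiction.

EXPTIME-hardness follows from Theorem 11 by padding. Membership in the second statement follows from Theorem 2. □

## 7 Conclusions and Future Directions

For fractional fill, the fixed-dissection linear program can be made exact on rectilinear layouts. Once a single 45° edge is allowed, no exact algorithm exists, and the worst-case dependence on $1/\epsilon$ can be improved only in its exponent. The difficulty arises although the problem is convex, and it does not depend on any integrality requirement.

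These are worst-case statements. Our constants $k_0$ and $m_0$ are large and $c$ is small, so the results do not bear on accuracies of a few percent. Several questions remain:

- finding the true exponent of $1/\epsilon$;
- finding the least ratio $n/w$ at which exact filling becomes undecidable;
- extending Theorem 11 to fill that obeys minimum width and spacing rules; and
- determining whether two incommensurable window sizes make exact filling undecidable for rectilinear layouts.

## References

[1] M. Abrahamsen, S. Bhore, M. Buchin, J. Conradi, C. Jin, A. Nusser, and C. Rehs, *Algorithms and Lower Bounds for the Maximum Overlap of Two Polygons Under Translation*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2026, pp. 5624–5640.

[2] Y. Chen, A. B. Kahng, G. Robins, and A. Zelikovsky, *Practical Iterated Fill Synthesis for CMP Uniformity*, in Proc. Design Automation Conference, 2000.

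[3] A. Condon, *The Complexity of Space Bounded Interactive Proof Systems*, in Complexity Theory: Current Research, Cambridge University Press, 1993.

[4] J. A. De Loera and S. Onn, *All Linear and Integer Programs Are Slim 3-Way Transportation Programs*, SIAM J. Optimization, 17 (2006), pp. 806–821.

[5] A. Frosini and M. Nivat, *Binary Matrices Under the Microscope: A Tomographical Problem*, Theoretical Computer Science, 370 (2007), pp. 201–217.

[6] D. Gale, *A Theorem on Flows in Networks*, Pacific J. Mathematics, 7 (1957), pp. 1073–1082.

[7] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, *Delegating Computation: Interactive Proofs for Muggles*, J. ACM, 62 (2015), no. 4.

[8] A. B. Kahng, G. Robins, A. Singh, and A. Zelikovsky, *Filling Algorithms and Analyses for Layout Density Control*, IEEE Trans. Computer-Aided Design of Integrated Circuits and Systems, 18 (1999), pp. 445–462.

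[9] P. Koiran, M. Cosnard, and M. Garzon, *Computability with Low-Dimensional Dynamical Systems*, Theoretical Computer Science, 132 (1994), pp. 113–128.

[10] G. G. Lorentz, *A Problem of Plane Measure*, American J. Mathematics, 71 (1949), pp. 417–426.

[11] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[12] D. M. Mount, R. Silverman, and A. Y. Wu, *On the Area of Overlap of Translated Polygons*, Computer Vision and Image Understanding, 64 (1996), pp. 53–61.

[13] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[14] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan, *Discrete Optimal Transport with Independent Marginals is #P-Hard*, arXiv:2203.01161, 2022.

[15] H. Xiang, K.-Y. Chao, R. Puri, and M. D. F. Wong, *Is Your Layout Density Verification Exact? A Fast Exact Algorithm for Density Calculation*, in Proc. International Symposium on Physical Design, 2007.
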